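# Meet, Then Climb: Learning an Umbrella Sampler from the Meetings of Coupled Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** L-lag coupling removes the bias of Markov chain Monte Carlo (MCMC), but inherits any slow mixing of the underlying kernel. Craiu and Meng proposed using coupling information to improve the kernel itself. We show that this can reduce an exponential total cost to a polynomial one.

Meeting probabilities, corrected by those of chains with a common start, measure whether two states have different futures. Suppose that the kernel is reversible and that this measure can tell at most $k$ states apart. Suppose also that some unknown weight function, nearly constant on states that cannot be told apart, gives an umbrella sampler with spectral gap $\gamma$. Given numerical bounds for the constants in these assumptions, our algorithm samples the target within total variation $\varepsilon$. Its cost is nearly linear in $1/(\gamma\varepsilon^2)$, polylogarithmic in the range of the weights and the initial density, and polynomial in $k$ and the other constants. It uses no density and no reaction coordinate, and observes only whether coupled chains meet.

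If the unknown umbrella gives enough mass to each class of similar states, we also obtain an exactly reversible kernel that mixes rapidly. On a finite space where stationary chains meet with inverse-polynomial probability, this gives unbiased estimators with polynomial variance and expected cost. All the conditions hold for the usual coupled Gibbs sampler of the mean-field Ising model, at every fixed temperature below the critical one.

## 1. If Waiting Is Hopeless, Can We Learn to Climb?

### 1.1 Unbiased Coupling – Exact, but How Soon?

Following Glynn and Rhee (2014), Jacob, O'Leary and Atchadé (2020) couple two copies of a Markov chain so that $X_j=Y_{j-1}$ for all $j\ge\tau$. Under mild conditions,

$$H=h(X_0)+\sum_{j=1}^{\tau-1}\{h(X_j)-h(Y_{j-1})\}\tag{1.1}$$

is unbiased for the target mean $\pi(h)$. Biswas, Jacob and Vanetti (2019) allow a general lag $L$ and bound the total variation error by the tail of $\tau$. Craiu and Meng (2020) refine both the estimator and the bound with control variates. They close by suggesting that such coupling information could guide an adaptive choice of kernel.

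There is much to gain here. A chain that is far from $\pi$ at time $j$ must have meeting times that reach beyond $j$, and for a multimodal target this $j$ can be exponentially large. Parallel schemes based on coalescence (Neal, 2002) or on identified metastable sets (Perez et al., 2016; Aristoff, 2018) spread a long simulation over many processors. They do not reduce the total work.

### 1.2 Umbrella Sampling – Fast, but Along What?

The classical way to reduce the work is umbrella sampling (Torrie and Valleau, 1977). One samples $\pi_g\propto g\pi$, with $g$ large on the barriers, and then reweights. A good $g$ can make an exponential mixing time polynomial (Madras and Piccioni, 1999). The Wang–Landau algorithm (Wang and Landau, 2001) and metadynamics (Laio and Parrinello, 2002) learn $g$ as a function of a *reaction coordinate* chosen by the user.

The available guarantees take that coordinate as given. This applies to Wang–Landau (Jacob and Ryder, 2014; Fort et al., 2015) and to the adaptive biasing force method (Lelièvre, Rousset and Stoltz, 2008). Likewise, Ge, Lee and Risteski (2018) use a prescribed temperature ladder, and Park (2026) uses specified subsets of the state space.

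Other work learns coordinates from simulations (e.g., Belkacemi et al., 2022). Closest to ours is the transition manifold approach of Bittracher et al. (2018, 2021), which identifies states whose transition laws nearly agree. The difficulty is circular: the coordinate must be learned on the barrier, and the barrier cannot be visited without a coordinate. We know of no earlier general polynomial bound on the combined cost of finding the coordinate, learning the weights and sampling.

### 1.3 Meeting Probabilities – A Coordinate Nobody Has to Name?

We obtain such a bound from two observations.

First, coupled chains can compare two states without naming a coordinate. Craiu and Meng subtract comparisons between chains that have the same law. We make a similar subtraction in the probability of failing to meet, which cancels the failures due only to an inefficient coupling.

Second, on a suitable clock, weights that are too large cannot slow mixing. They only increase the number of steps per unit of time. We therefore start with enormous weights, and lower them where a run takes too many steps. A concentration inequality shows that, with high probability, they never fall below the unknown good weights.

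Theorem 1 gives the resulting guarantee for reversible chains on general state spaces, assuming that a good weight function exists and that the coupling can resolve it. Theorem 2 gives an exactly invariant kernel under an added flatness condition. Theorem 3 returns to the unbiased estimator (1.1) on finite spaces. Section 4 verifies the assumptions in three settings, and Section 5 discusses what remains open.

## 2. Theoretical Gains from Learning the Weights

### 2.1 A Discrepancy Made of Meetings

Let $P$ be a $\pi$-reversible kernel on a standard Borel space. We can simulate $P$ and an initial law $\pi_0$. We can also simulate a *coupled run*, meaning a coupling of $P_1(x,\cdot)$ and $P_1(y,\cdot)$ for some $\pi$-invariant kernel $P_1$. Usually $P_1=P^{T'}$. Let $\kappa(x,y)$ be the probability that the two endpoints agree.

A *probe* of $(x,y)$ runs independent $P$-chains from $x$ and $y$ for $T\ge0$ steps, performs a coupled run, and reports whether the chains met. Let $a(x,y)$ be its success probability, and put

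$$D(x,y)=\{1-a(x,y)\}+\{1-a(y,x)\}-\{1-a(x,x)\}-\{1-a(y,y)\}.\tag{2.1}$$

The last two terms are the controls. The function $D$ is symmetric and vanishes on the diagonal. We call $x$ and $y$ *$\eta$-close* if $|D(x,y)|\le\eta$.

**Lemma 1.** *Let $\sigma=P^T(x,\cdot)-P^T(y,\cdot)$. For every coupling,*

$$|D(x,y)|\le2\,d_{\rm TV}\{P^T(x,\cdot),P^T(y,\cdot)\}^2.\tag{2.2}$$

*If the coupled run applies one random map $F$ to both states, then for every state $z$,*

$$D(x,y)\ge\Big\{\int\kappa(\cdot,z)\,d\sigma\Big\}^2.\tag{2.3}$$

*If, in addition, the range of $F$ has finite mean size $n_F$, then $D(x,y)\ge(\int P_1f\,d\sigma)^2/n_F$ whenever $|f|\le1$.*

*Proof.* We have $D=\iint\kappa\,d\sigma\,d\sigma$. Write $\sigma=d\,(\nu_+-\nu_-)$, where $d$ is the total variation distance and $\nu_\pm$ are probability measures. Since $0\le\kappa\le1$, (2.2) follows.

For a random map, $D=\mathrm E\sum_v\sigma(F^{-1}v)^2$, where the sum is over atoms. Keeping only $v=F(z)$ and applying Jensen's inequality gives (2.3). The last claim is the Cauchy–Schwarz inequality applied to $\int P_1f\,d\sigma=\mathrm E\sum_vf(v)\sigma(F^{-1}v)$. ∎

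For a random map, $D$ is thus a squared maximum mean discrepancy (Gretton et al., 2012) whose kernel is the meeting probability. Bittracher et al. (2021) also compare transition laws through kernel embeddings.

For a positive function $g$, the umbrella sampler $P_g$ proposes $y\sim P(x,\cdot)$ and accepts with probability $1\wedge g(y)/g(x)$. Its spectral gap is at least $\gamma$ exactly when, for all $f\in L^2(\pi_g)$,

$$\frac12\iint\{g(x)\wedge g(y)\}\{f(x)-f(y)\}^2\pi(dx)P(x,dy)\ \ge\ \gamma\int g\,\{f-\pi_g(f)\}^2d\pi.\tag{2.4}$$

**Assumption 1.** We are given $\gamma,\eta\in(0,1]$, $A,\rho\ge1$, and positive integers $k,R$. With $M=2^R$, we have $\pi_0\le M\pi$, and the following hold for some function $g$, which is *not* given.

- (a) $1\le g\le M$, $\pi(g)\le A$, and (2.4) holds.
- (b) If $x$ and $y$ are $2\eta$-close, then $g(y)\le\rho g(x)$.
- (c) Among any $k+1$ states, two are $\eta$-close.

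The main example is the *flat-histogram* weight of an unknown partition $S_1,\dots,S_k$, namely $g=1/\pi(S_i)$ on $S_i$. It has $A=k$. The range $M$ may be exponentially large, because our costs depend on it only through $R$.

*Remark 1.* Lemma 1 relates (b) and (c) to slow variables. Condition (c) holds whenever the laws $P^T(x,\cdot)$ fall into $k$ sets of total variation diameter at most $(\eta/2)^{1/2}$. In the last setting of Lemma 1, with $P_1=P^{T'}$, an eigenfunction $\xi$ with $|\xi|\le1$ and eigenvalue $\lambda>0$ satisfies

$$|\xi(x)-\xi(y)|\le\lambda^{-T-T'}\{n_FD(x,y)\}^{1/2}.$$

This gives (b) when $\log g$ is a Lipschitz function of such eigenfunctions.

To *test* a pair of states, estimate (2.1) from $\lceil32\eta^{-2}\log(2/\delta_0)\rceil$ independent sets of four probes. The test *passes* if the estimate has absolute value at most $3\eta/2$. It is *wrong* if it fails on an $\eta$-close pair, or passes on a pair that is not $2\eta$-close. By Hoeffding's inequality, a test is wrong with probability at most $\delta_0$. Every test uses fresh randomness.

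### 2.2 Generous Weights Preserve Fast Mixing

We store the weights as a finite list of *caps* $(r,v)$, where $r$ is a state and $v\ge1$. To draw a weight $W(x)$, test $x$ against the state of every cap. Return the smallest of $M$ and the values $v$ whose tests pass. Let $\psi_x$ be the law of $W(x)$.

Call a cap *valid* if $v\ge\rho g(r)$. By Assumption 1(b),

$$\text{if all caps are valid, then }W(x)<g(x)\text{ only when a test is wrong.}\tag{2.5}$$

For a fixed list of caps, define a continuous-time process $Z_u$ on pairs $(x,w)$. It holds for a time $E/w$, where $E$ is standard exponential, and then takes a *step*:

1. Set $y=x$ with probability $1/2$, and otherwise draw $y\sim P(x,\cdot)$.
2. Draw $w'\sim\psi_y$, and move to $(y,w')$ with probability $1\wedge w'/w$.

To start the process from a state $x$, we draw its initial weight from $\psi_x$. The random weights are handled as in pseudo-marginal MCMC (Andrieu and Roberts, 2009), and the clock is rescaled as in hyperdynamics (Voter, 1997).

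The jump rates are $\frac12(I+P)(x,dy)\,\psi_y(dw')\,(w\wedge w')$. Hence, for any caps, the process is reversible with respect to $\tilde\pi(dx,dw)=\pi(dx)\psi_x(dw)$, whose first marginal is $\pi$ itself. Its generator $-\mathcal L$ is bounded. Write $\mathcal E(\phi)=\langle\phi,\mathcal L\phi\rangle_{\tilde\pi}$ and $\tilde g(x,w)=g(x)\wedge w$. Note that $\tilde g\ge1$ and $\tilde\pi(\tilde g)\le A$.

**Lemma 2.** *Suppose $g$ satisfies Assumption 1(a), and $\Pr\{W(x)\ge g(x)\}\ge1/2$ for every $x$.*

*(i) For each $\phi\in L^2(\tilde\pi)$, there is a constant $c$ such that*

$$\mathcal E(\phi)\ge\frac\gamma{16}\int\tilde g\,(\phi-c)^2d\tilde\pi.$$

*In particular, $\mathcal L$ has spectral gap at least $\gamma/16$.*

*(ii) If the law of $Z_0$ is at most $M\tilde\pi$, $|V|\le\tilde g$, and $0<\varepsilon\le1$, then*

$$\Pr\Big\{\Big|\frac1t\int_0^tV(Z_u)\,du-\tilde\pi(V)\Big|>\varepsilon\Big\}\le2M\exp\Big(-\frac{\gamma\varepsilon^2t}{512A^2}\Big).$$

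*Proof.* (i) Let $f(x)=\mathrm E\{\phi(x,W(x))\mid W(x)\ge g(x)\}$ and $c=\pi_g(f)$. Put

$$\Gamma(x,y)=\iint(w\wedge w')\{\phi(x,w)-\phi(y,w')\}^2\psi_x(dw)\psi_y(dw'),$$

so that

$$\mathcal E(\phi)=\frac14\int\Gamma(x,x)\,\pi(dx)+\frac14\iint\Gamma(x,y)\,\pi(dx)P(x,dy).$$

In the first term, restrict to $w'\ge g(x)$. In the second, restrict to $w\ge g(x)$ and $w'\ge g(y)$. Jensen's inequality gives

$$\Gamma(x,x)\ge\frac12\int\tilde g(x,w)\{\phi(x,w)-f(x)\}^2\psi_x(dw),$$

$$\Gamma(x,y)\ge\frac14\{g(x)\wedge g(y)\}\{f(x)-f(y)\}^2.$$

By (2.4),

$$\mathcal E(\phi)\ge\frac18\int\tilde g(\phi-f)^2d\tilde\pi+\frac\gamma8\int g(f-c)^2d\pi.$$

The claim follows from $\tilde g\le g$, $\gamma\le1$, and $(\phi-c)^2\le2(\phi-f)^2+2(f-c)^2$.

(ii) We use the standard Feynman–Kac argument (see Lezaud, 2001). Put $\gamma'=\gamma/16$ and $V_0=V-\tilde\pi(V)$, so that $|V_0|\le\tilde g+A$.

Take $\phi$ of unit norm, write $\phi=c+\phi_0$ with $c$ as in (i), and let $s^2=\int\tilde g\phi_0^2\,d\tilde\pi$. Then

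$$|c|\le1+s,\qquad\Big|\int V_0\phi_0\,d\tilde\pi\Big|\le2As,\qquad\int V_0\phi_0^2\,d\tilde\pi\le2As^2.$$

Thus $\int V_0\phi^2d\tilde\pi\le4As+6As^2$. For $\theta=\varepsilon\gamma'/(16A^2)$, we have $6A\theta\le\gamma'/2$, and so

$$\theta\int V_0\phi^2d\tilde\pi-\mathcal E(\phi)\le4A\theta s-\gamma's^2/2\le8A^2\theta^2/\gamma'.$$

This bounds the spectrum of the self-adjoint operator $\theta V_0-\mathcal L$ from above. Therefore

$$\mathrm E_{\tilde\pi}\exp\Big\{\theta\int_0^tV_0(Z_u)\,du\Big\}=\langle1,e^{t(\theta V_0-\mathcal L)}1\rangle\le e^{8A^2\theta^2t/\gamma'}.$$

Markov's inequality bounds the upper tail by $\exp\{-\gamma'\varepsilon^2t/(32A^2)\}$. Repeat the argument for $-V$, and multiply by $M$ for the initial law. ∎

The bound does not depend on how far the weights exceed $g$. It also controls functions as large as $g$, which lets us count visits to exponentially rare regions.

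### 2.3 Lowering the Weights Safely

Given $\varepsilon,\delta\in(0,1)$, set

$$\ell=\log\frac{32k^2RM}{\delta},\qquad t=\frac{512A^2\ell}{\gamma\varepsilon^2},\qquad b=\lceil12\rho^2At\rceil,$$

$$N=k(R+1)b,\qquad\delta_0=\frac{\delta}{8k^2R^2N}.$$

**Algorithm 1.** Start with no caps, and make at most $kR+1$ of the following attempts.

1. Start $Z$ from a fresh draw from $\pi_0$, using the current caps. Generate its first $N$ holding periods, with states $(x_j,w_j)$ and lengths $E_j/w_j$. A rejected step also starts a new period.
2. If the total length exceeds $t$, return the path on $[0,t]$ and stop.
3. Otherwise, let $w$ be the most frequent of the $w_j$, and scan the $x_j$ with $w_j=w$. Test each against the leaders chosen so far in this scan, and put it in the group of the first leader that passes. If none passes and there are fewer than $k$ leaders, make it the leader of a new group.
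4. Let $r$ be the leader of the largest group. Add the cap $(r,\max\{w/2,1\})$.

**Theorem 1.** *Suppose that $P$ is reversible and Assumption 1 holds. For each $h$ with $|h|\le1$, with probability at least $1-\delta$, Algorithm 1 returns a path whose state component $x(u)$ satisfies*

$$\Big|\frac1t\int_0^th\{x(u)\}\,du-\pi(h)\Big|\le\varepsilon.$$

*The state at a uniform time in $[0,t]$, replaced by a draw from $\pi_0$ if no path is returned, has law within $\varepsilon+\delta$ of $\pi$ in total variation. The number of probes and transitions of $P$ is always*

$$O\Big(\frac{k^3R^3A^3\rho^2}{\eta^2}\cdot\frac{\ell\log(1/\delta_0)}{\gamma\varepsilon^2}\Big),$$

*with an absolute implied constant.*

*Proof.* There are at most $2kR$ attempts. Each uses at most $N$ transitions and $NkR+Nk$ tests. Hence there are at most $4k^2R^2N$ tests in all. This gives the cost bound, and shows that no test is wrong with probability at least $1-\delta/2$.

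*Regular attempts.* Call $(x,w)$ *tight* if $w\le2\rho^2g(x)$. Fix a list of at most $k+2$ functions $V$ with $|V|\le\tilde g$, including $\tilde g$ and $h$. The spare places on the list will be used in Section 3.

Extend an attempt, for the analysis only, until its clock passes $t$. Call it *regular* if the following hold.

- The average of each listed $V$ over $[0,t]$ is within $\varepsilon$ of $\tilde\pi(V)$.
- Fewer than $b$ steps are taken from tight states during $[0,t]$.
- $E_1+\dots+E_N\le2N$.

Condition on the past, and suppose that all current caps are valid. There are at most $N$ of them, and $N\delta_0\le1/2$, so Lemma 2 applies by (2.5). The first requirement therefore fails with probability at most $2(k+2)Me^{-\ell}$.

Let $J_u$ count the steps from tight states up to time $u$, and let $\Lambda_u$ be its compensator. At a tight state, the step rate satisfies $w\le2\rho^2\tilde g$. So the first requirement gives

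$$\Lambda_t\le2\rho^2(A+1)t\le\lambda_0,\qquad\text{where }\lambda_0=4\rho^2At.$$

The process $\exp\{J_u-(e-1)\Lambda_u\}$ is a martingale, and $b\ge3\lambda_0$. Hence

$$\Pr(J_t\ge b,\ \Lambda_t\le\lambda_0)\le e^{-\lambda_0}\le e^{-\ell}.$$

The third requirement fails with probability at most $(2/e)^N\le e^{-\ell}$.

An attempt that starts with valid caps is thus irregular with probability at most $8kMe^{-\ell}$. Summing over the attempts gives at most $\delta/2$. So there is an event $G$, of probability at least $1-\delta$, on which no test is wrong and every attempt that starts with valid caps is regular. We now work on $G$.

*Every cap is valid.* Suppose that an attempt starts with valid caps and reaches Step 3. It has then taken a step from each of its $N$ recorded states by time $t$.

The weights lie in $\{1,2,4,\dots,2^R\}$, so at least $kb$ recorded states have the chosen weight $w$. A scanned state that fails against all leaders is $\eta$-close to none of them. By Assumption 1(c), this cannot happen once there are $k$ leaders. Every scanned state therefore belongs to a group, and the largest group has at least $b$ members.

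Each member $x$ is $2\eta$-close to the leader $r$, so $g(r)\le\rho g(x)$. If $w\le2\rho g(r)$, all these members would be tight, contradicting regularity. Thus $w/2>\rho g(r)\ge1$, and the new cap $(r,w/2)$ is valid. By induction, all caps are valid and all attempts are regular.

*Few caps are added.* The leader $r$ received weight $w$, so it failed its test against every earlier cap of value $w/2$. Hence no two caps of the same value have $\eta$-close states. By Assumption 1(c), there are at most $k$ caps for each of the $R$ possible values.

One of the $kR+1$ attempts must therefore return a path. That attempt is regular, which proves the first claim. The total variation claim follows by applying it to each indicator $h$ and taking expectations. ∎

*Remark 2.* The caps resemble the hills of metadynamics. Starting from optimistic values and counting the corrections by a covering number is familiar in reinforcement learning (Kakade, Kearns and Langford, 2003). What Lemma 2 adds is a guarantee that a correction is safe even when the run has explored almost none of $\pi$.

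*Remark 3.* The function $g$ appears only in the analysis, so the algorithm competes with every $g$ that satisfies Assumption 1. We make no separate assumption about mixing within a class of similar states.

## 3. An Exact Kernel and Unbiased Estimation

### 3.1 Freezing the Weights

When Algorithm 1 stops, the weights may still be enormous in places that it has not visited. A later run could then have a very large expected cost. The following condition rules this out.

**Assumption 2.** The space is covered by at most $k$ unknown sets $S_i$. Any two states in the same $S_i$ are $\eta$-close, and $\int_{S_i}g\,d\pi\ge1$ for every $i$.

Flat-histogram weights satisfy the last requirement with equality.

Run Algorithm 1 with $\varepsilon=1/4$ and $\delta=M^{-4}$. Replace its caps by $(x_j,\rho w_j)$, one for each holding period of the returned path. If no path is returned, use no caps. Let $K(x,\cdot)$ be the law of the state at time $t$, when $Z$ starts from $x$ with these frozen caps. Each step of $Z$ now costs at most one transition of $P$ and $N$ tests. Write $\|K\|_0$ for the norm of $K$ on mean-zero functions in $L^2(\pi)$.

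**Theorem 2.** *If $P$ is reversible, then $K$ is $\pi$-reversible for every outcome of Algorithm 1. Under Assumptions 1 and 2, we always have $\|K^M\|_0\le1/(2M)$. Moreover, with probability at least $1-M^{-4}$, both of the following hold.*

*(i) $\|K\|_0\le1/(2M)$.*

*(ii) From any initial law at most $M\pi$, one transition of $K$ takes at most $25\rho^2AN$ steps of $Z$ in expectation.*

*Proof.* The operator $K$ is the compression of $e^{-t\mathcal L}$ to functions of $x$, so it is self-adjoint.

By (2.4), the constant function $1$ satisfies Assumption 1(a) with gap $\gamma/M$. All weights are at least $1$, so Lemma 2(i) applies to that function for any caps. This gives

$$\|K^M\|_0\le e^{-\gamma t/16}\le e^{-\ell}\le1/(2M).$$

For the remaining claims, add the functions

$$V_i(x,w)=g(x)\,1\{x\in S_i,\ w\ge g(x)\}$$

to the list in the proof of Theorem 1, and work on $G$. By (2.5), $w_j\ge g(x_j)$ along the returned path, so the frozen caps are valid. Lemma 2(i) now applies with $g$, and proves (i).

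For the returned attempt, $\tilde\pi(V_i)\ge1/2$. Regularity gives

$$\frac t4\le\int_0^tV_i(Z_u)\,du\le\sum_{j:\,x_j\in S_i}\frac{g(x_j)}{w_j}E_j,$$

where the sum is over the periods of the returned path. Since $\sum_jE_j\le2N$, each $S_i$ contains a state $x_j$ of that path with $w_j\le8Ng(x_j)/t$.

Every $x\in S_i$ is $\eta$-close to this $x_j$. So, with the frozen caps and for every $x$,

$$\Pr\{W(x)>8\rho^2Ng(x)/t\}\le\delta_0.\tag{3.1}$$

Now start a fresh process from a law at most $M\pi$. At all times, its law is at most $M\tilde\pi$, where $\tilde\pi$ now refers to the frozen caps. Its expected number of steps is the expected integral of its weight over $[0,t]$.

Outside the event in (3.1), the weight is at most $8\rho^2N\tilde g/t$, because $8\rho^2N/t\ge1$. Lemma 2(ii) gives

$$\mathrm E\int_0^t\tilde g(Z_u)\,du\le(A+1)t+2M^2te^{-\ell}\le3At.$$

The expected number of steps is therefore at most $24\rho^2AN+M^2\delta_0t\le25\rho^2AN$. ∎

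### 3.2 Returning to the Lagged Estimator

Consider the $\pi$-invariant kernel

$$K_*=\{(1-M^{-2})K+M^{-2}K^M\}P_1.$$

The rare long move protects against a failure of the learning stage.

We couple two copies of $K_*$ as follows. Equal states move together. Unequal states share the coin that chooses between $K$ and $K^M$, apply that kernel independently, and then perform the coupled run. Draw $X_0,Y_0\sim\pi_0$ and $X_1\sim K_*(X_0,\cdot)$, and evolve $(X_j,Y_{j-1})$ by this coupling. Let

$$q=\iint\kappa(x,y)\,\pi(dx)\pi(dy).$$

The algorithm does not need to know $q$.

**Theorem 3.** *Suppose that $P$ is reversible and Assumptions 1 and 2 hold. Suppose also that the space is finite, $\pi(x)\ge1/M$ for all $x$, and $q>0$. For $|h|\le1$, the estimator (1.1) built from $K_*$ satisfies*

$$\mathrm E(H)=\pi(h),\qquad\mathrm E(H^2)=O(q^{-2}).$$

*Including the learning stage, the expected number of tests, coupled runs and transitions of $P$ is $O(k^2R^2N+\rho^2AN^2/q)$.*

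*Proof.* A reversible kernel $Q$ with $\|Q\|_0\le1/(2M)$ satisfies

$$\Big|\frac{Q(x,y)}{\pi(y)}-1\Big|\le\frac{\|Q\|_0}{\{\pi(x)\pi(y)\}^{1/2}}\le\frac12.$$

By Theorem 2, each coupled transition therefore produces a meeting with probability at least $q/4$ on $G$. For every outcome of the learning stage, this probability is at least $q/(4M^2)$.

Given the caps, $\tau$ thus has a geometric tail, and the chain converges to $\pi$. Since $|H|\le2\tau$, we may take expectations term by term in (1.1). The sum telescopes to $\pi(h)$. Also,

$$\mathrm E(H^2)\le4\mathrm E(\tau^2)=O(q^{-2})+M^{-4}\,O(M^4q^{-2})=O(q^{-2}).$$

Every law on this space is at most $M\pi$. On $G$, a transition of $K_*$ therefore has expected cost $O(\rho^2AN^2)$ from every state, and the expected number of transitions is $O(1/q)$. Off $G$, the corresponding bounds are $O(MtN)$ and $O(M^2/q)$. Their product is absorbed by $\Pr(G^c)\le M^{-4}$. ∎

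## 4. Examples and Comparisons

Our first two examples use the following path estimate.

**Lemma 3.** *Let $g$ be the flat-histogram weight of a partition into $k$ cells, and let $\mu_i=\pi(\cdot\mid S_i)$. Suppose that*

$$\{g(x)\wedge g(y)\}\,\pi(dx)P(x,dy)\ge c\,\mu_i(dx)\mu_j(dy)\tag{4.1}$$

*whenever $i=j$ or $ij$ is an edge of a given connected graph on the cells. Then (2.4) holds with $\gamma=c/k^2$.*

*Proof.* Let $e_{ij}=\iint\{f(x)-f(y)\}^2\mu_i(dx)\mu_j(dy)$, and let $\Sigma$ be its sum over the ordered pairs covered by (4.1). The left side of (2.4) is at least $c\Sigma/2$.

Inserting independent draws along a simple path and applying Cauchy–Schwarz gives $e_{ij}\le k\Sigma$ for every $i,j$. Hence

$$\int g\{f-\pi_g(f)\}^2d\pi=\frac1{2k}\sum_{i,j}e_{ij}\le\frac{k^2\Sigma}2.\qquad∎$$

### 4.1 What the Coupling Adds: A Geometric Ladder

Let a state consist of a level $i\in\{-n,\dots,n\}$, with probability proportional to $2^{|i|}$, and an independent uniform tag in $[0,1]$. With probability $1/2$, the kernel keeps the level. Otherwise, it makes a Metropolis update with proposal $i\pm1$. It then redraws the tag. Let $\pi_0$ be $\pi$ conditioned on level $n$.

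Consider an algorithm that can draw from $\pi_0$, apply $P$ with fresh randomness to any state it holds, and test states for equality. It makes at most $m$ transitions and must output a state it holds.

All generated states are almost surely distinct, so its choices are independent of their levels. Its output law is thus a mixture of the laws $\pi_0P^j$ with $j\le m$. At each time, the chain is at level $0$ with probability at most $2^{-n}$. The output therefore has a negative level with probability at most $m2^{-n}$, whereas $\pi$ gives these levels mass at least $2/5$. Total variation error $1/5$ requires $m\ge2^n/5$, however the runs branch or restart.

Now allow one-step coupling by common random numbers, with $T=0$. Then $D=0$ within a level and $D\ge1$ between levels. Condition (4.1) holds with $c=1/8$ for equal or neighboring levels. Assumptions 1 and 2 hold with

$$k=A=2n+1,\quad R=n+2,\quad\eta=1/4,\quad\rho=1,\quad\gamma=1/(8k^2).$$

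By Theorem 1, the cost becomes polynomial in $n$.

### 4.2 When a Good Umbrella Must Exist: Steps That Can Be Undone

The existence of $g$ can be deduced from conditions that mention neither weights nor mixing.

Let $P_1$ be a reversible kernel generated by a random map $F$, which we also use for the coupled run. Take $P=P_1^2$ and $T=0$. Then $D(x,y)=2\Pr\{F(x)\ne F(y)\}$ is a pseudometric. Fix $0<\eta\le1/40$, and let $B(x)=\{y:D(x,y)\le\eta/4\}$.

**Proposition 1.** *Suppose that $d\pi_0/d\pi$ is bounded and that, for some $p\in(0,1]$, the following hold.*

*(i) Among any $k+1$ states, two are $\eta/2$-close.*

*(ii) Any two states are joined by a finite sequence in which consecutive states are $2\eta$-close.*

*(iii) For every $x$, we have $\pi\{B(x)\}>0$ and $\Pr[P_1\{F(x),B(x)\}\ge p]\ge1/2$.*

*Then Assumptions 1 and 2 hold with $A=k$, $\rho=16/p$, $\gamma=p/(16k^2)$, and any power of two $M\ge\max\{k\rho^k,\ \sup d\pi_0/d\pi\}$.*

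Condition (iii) says that a typical step can be nearly undone with probability $p$. Under these conditions, the cost in Theorem 1 is polynomial in $k$, $1/p$, $1/\eta$ and $\log\sup d\pi_0/d\pi$, whatever the mixing time of $P$.

*Proof.* Choose a maximal set of centers $r_i$ at mutual distances above $\eta/2$. There are at most $k$. Assign each state to a nearest center. The resulting cell $S_i$ contains $B(r_i)$ and lies within $\eta/2$ of $r_i$, so its diameter is at most $\eta$.

Call two cells adjacent if their centers are within $3\eta$, allowing equality of the cells. States that are $2\eta$-close lie in adjacent cells. By (ii), the adjacency graph is connected.

For a set $U$ of positive mass, let $f_U=P_1(\cdot,U)/\pi(U)$. By reversibility, this is the $\pi$-density of $\pi(\cdot\mid U)P_1$. Fix $B=B(r_i)$, and let $U$ and $U'$ lie in cells adjacent to $S_i$. Their points are within $4\eta$ of every point of $B$. The coupling inequality therefore gives $\|f_U-f_B\|_1\le4\eta$, and likewise for $U'$.

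Under the law $f_B\pi$, each of the sets $\{f_U<f_B/2\}$ and $\{f_{U'}<f_B/2\}$ has mass at most $4\eta$. By (iii), the set $\{f_B\ge p/\pi(B)\}$ has mass at least $1/2-\eta/8$. Removing the first two sets from the third leaves mass at least $1/4$. Hence

$$\int_U\pi(dx)P(x,U')=\pi(U)\pi(U')\int f_Uf_{U'}\,d\pi\ \ge\ \frac{p\,\pi(U)\pi(U')}{16\,\pi(S_i)}.\tag{4.2}$$

Taking $U=S_i$ and $U'=S_j$ shows that adjacent cells have masses within a factor $16/p$. The flat-histogram weight thus satisfies Assumption 1(b). Since some cell has mass at least $1/k$, connectedness also gives $g\le k\rho^k$.

Finally, apply (4.2) with $S_i$ the lighter of two adjacent cells. This gives (4.1) with $c=p/16$, and Lemma 3 completes the proof. ∎

### 4.3 Using the Controls: The Mean-Field Ising Model

On $\{-1,1\}^n$, let $s(x)=\sum_ix_i$ and $\pi(x)\propto\exp\{\beta s(x)^2/(2n)\}$. The Gibbs sampler $P$ picks a uniform site $i$ and a uniform $U\in[0,1]$. It sets $x_i=1$ exactly when

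$$U\le\frac{1+\tanh\{\beta(s(x)-x_i)/n\}}2.$$

For $\beta>1$, its mixing time is exponential in $n$ (Levin and Peres, 2017, Theorem 15.3). We use the usual monotone coupling, in which both chains share $i$ and $U$. Let $F$ be the composition of $T'$ such updates.

This model is easy for someone who knows that $s$ is the right coordinate. Algorithm 1 never sees a spin, so it has to recover that information from meetings.

**Theorem 4.** *Fix $\beta>1$. For all large $n$ and every $\pi_0$, the hypotheses of Theorem 3 hold with $T,T'=O(n\log n)$, $\rho=1$, and $k$, $A$, $R$, $1/\gamma$, $1/\eta$ and $1/q$ bounded by a polynomial in $n$. Hence, for $|h|\le1$, the estimator of Theorem 3 is unbiased, with polynomial variance and polynomial expected cost. The constants and degrees depend on $\beta$.*

*Proof.* Take the level sets of $s$ as cells, and let $g$ be their flat-histogram weight. Then $k=A=n+1$. Since $\pi(x)\ge2^{-n}e^{-\beta n/2}$, we may take $R=O(n)$. Write $\mathbf 1$ for the all-plus state. The drift and contraction estimates below are of the kind used by Levin, Luczak and Peres (2010).

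*Step 1: the gap.* The Gibbs sampler for $\pi_g$ sets a spin to $1$ with probability $(j+1)/(n+1)$ when $j$ of the other spins equal $1$. Its monotone coupling contracts expected Hamming distance by the factor $1-2/\{n(n+1)\}$. Such a factor bounds the modulus of every nontrivial eigenvalue (Levin and Peres, 2017, Theorem 13.1).

For neighbors $x,y$,

$$\pi(x)P(x,y)\ge\frac{\max\{\pi(x),\pi(y)\}}{n(1+e^{2\beta})},\qquad\text{so}\qquad\pi_g(x)P_g(x,y)\ge\frac{\pi_g(x)\wedge\pi_g(y)}{n(1+e^{2\beta})}.$$

Comparing Dirichlet forms with that Gibbs sampler gives $\gamma=2/\{n(n+1)(1+e^{2\beta})\}$.

*Step 2: meeting an extreme state.* We claim that there are $T'=O(n\log n)$ and $C$ such that, whenever $y_i=1$ and $s(y)\ge1$,

$$\Pr\{\text{site }i\text{ is never chosen, and }F(y)=F(\mathbf 1)\}\ge n^{-C}.\tag{4.3}$$

The first event has probability $(1-1/n)^{T'}=n^{-O(1)}$, and we condition on it. Let $m_*$ be the positive root of $\tanh(\beta m)=m$. Choose $0<m_0<m_1<m_*$ with $\beta\,\mathrm{sech}^2(\beta m_0)<1$.

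For some $c>0$ and all large $n$, we have $\tanh(\beta m)\ge(1+2c)m$ on $[0,m_1+1/n]$. The mean of the free spins is $(s-1)/(n-1)\le s/n$. So, while $1\le s<m_1n$, the drift of $s$ is

$$\frac1{n-1}\sum_{j\ne i}\big[\tanh\{\beta(s-y_j)/n\}-y_j\big]\ge\frac{cs}n.$$

Let $s_j$ be the magnetization after $j$ updates. Then $(1+c/n)^{-j}s_j$, stopped when $s_j$ leaves this interval, is a submartingale. Thus

$$1\le n\Pr(s\text{ reaches }m_1n\text{ by time }j)+n(1+c/n)^{-j}.$$

The chain therefore reaches $m_1n$ in $O(n\log n)$ updates with probability at least $1/(2n)$.

On $[m_0n,m_1n)$, the drift is at least $cm_0$ and the increments are at most $2$ in absolute value. An exponential supermartingale and a union bound show that the chain then stays above $m_0n+1$ for another $O(n\log n)$ updates, except with probability $e^{-\Omega(n)}$.

While it does so, its expected Hamming distance to the chain started from $\mathbf 1$ contracts at each update by a factor of at most $1-\{1-\beta\,\mathrm{sech}^2(\beta m_0)\}/n$. The two chains thus meet in $O(n\log n)$ further updates with probability at least $1/2$. This proves (4.3).

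By Jensen's inequality, it also follows that

$$q\ge\Big\{\sum_y\pi(y)\kappa(y,\mathbf 1)\Big\}^2\ge n^{-2C}/9,$$

because $\pi(s\ge1)\ge1/3$ for large $n$.

*Step 3: different magnetizations are separated.* Put $f(x)=\kappa(x,\mathbf 1)-\kappa(x,-\mathbf 1)$. Suppose that $x$ and $y$ differ only at site $i$, with $y_i=1$. By monotonicity, the two differences

$$\kappa(y,\mathbf 1)-\kappa(x,\mathbf 1)\qquad\text{and}\qquad\kappa(x,-\mathbf 1)-\kappa(y,-\mathbf 1)$$

are nonnegative. If $s(y)\ge1$, the first is at least $n^{-C}$, because $F(x)\ne F(\mathbf 1)$ on the event in (4.3). Otherwise $s(x)\le-1$, and the second is at least $n^{-C}$ by symmetry. Hence $f$ increases by at least $n^{-C}$ whenever a spin is raised.

Let $c_0=\beta\,\mathrm{sech}^2(\beta)/2$. If two ordered states are at Hamming distance $d$, their expected distance after one coupled update is at least

$$d-\frac dn+\frac{(n-1)\beta\,\mathrm{sech}^2(\beta)\,d}{n^2}\ \ge\ \Big(1-\frac{1-c_0}n\Big)d.$$

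By permutation symmetry, $P^Tf$ depends only on $s$. To compare its values at states with $s(x)\ne s(y)$, we may therefore take the states to be ordered. Applying (2.3) with $z=\pm\mathbf 1$ gives

$$2D(x,y)^{1/2}\ge|P^Tf(x)-P^Tf(y)|\ge n^{-C}\Big(1-\frac{1-c_0}n\Big)^T.\tag{4.4}$$

*Step 4: equal magnetizations are close.* Suppose that $y$ is obtained from $x$ by exchanging two opposite spins. For the analysis only, couple the chains so that they remain related by this exchange until the two spins agree.

The minus spin sees a larger field than the plus spin. Their flip probabilities therefore sum to at least $1$, and each update produces agreement with probability at least $1/n$. Any two states with the same magnetization are joined by at most $n$ exchanges. By (2.2),

$$D(x,y)\le2n^2(1-1/n)^{2T}\qquad\text{whenever }s(x)=s(y).\tag{4.5}$$

Define $\eta$ to be the right side of (4.5). By (4.4), states with different magnetizations satisfy

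$$D(x,y)/\eta\ge n^{-2C-2}(1+c_0/n)^{2T}/8.$$

Take $T=\lceil C'n\log n\rceil$ with $C'$ large. This ratio then exceeds $2$, while $\eta\le1$ and $1/\eta$ is polynomial in $n$. Assumptions 1 and 2 follow with $\rho=1$. ∎

Step 4 shows the use of the controls in (2.1). The exchange coupling is tailored to the symmetry of the model, and the algorithm never runs it. Nevertheless, (2.2) passes its fast meeting rate on to the quantity that the algorithm measures.

## 5. How Much Higher Can We Climb?

The results establish polynomial cost, but the polynomials are large and we make no claim of practical efficiency. The user must also supply $T$, the coupled run and the constants of Assumption 1. If these are wrong, $K$ remains exactly reversible, but the bounds on accuracy and cost are lost. The method gives no useful guarantee when exponentially many states must be told apart, or when the important coordinate leaves no trace in the meeting probabilities.

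Two questions remain. The first is whether unbiased estimation with polynomial variance and expected cost is possible without Assumption 2. The obstacle is a rarely visited region whose weight is never lowered. The second is what can replace reversibility, which we use both to preserve $\pi$ without evaluating it and to show that larger weights cannot slow mixing.
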